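# A Short Proof of Tail Dependence in Ensembles of Trees of Pairwise Copulas

Claude

*Autonomous unpublished manuscript*

***Abstract*—A model of spatial extremes should allow distant sites to be extreme together. Yu, Uy, and Dauwels showed that an ensemble of trees of pairwise copulas (ETPC) does so when its edge copulas are tail dependent and stochastically increasing in both directions. They bounded the tail dependence coefficient of two sites from below, by a product along a path in a single tree and by a ratio of determinants in the ensemble. We give a simpler proof, whose core is a four-line estimate for the minimum over a growing subtree. It uses no correlation inequality and no monotonicity between nonadjacent sites. It needs monotonicity only in the upper tail, and it shows that the determinant ratio also bounds the simultaneous exceedance of all sites. Coefficients are defined as lower limits. An example shows that this is unavoidable, since the original hypotheses do not force the limit to exist.**

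***Index Terms*—Tail dependence, pairwise copulas, Markov trees, ensemble of trees, stochastic monotonicity, matrix-tree theorem.**

## I. Introduction

Floods and storms do the most damage when they strike many places at once. Graphical models describe large collections of sites economically, but they specify only the interaction of neighbors. It is therefore important to know whether dependence between neighboring extremes carries over to distant ones.

Yu, Uy, and Dauwels [1] answered this question for the ETPC model, a weighted average of copula models over the spanning trees of a graph [2], [3]. Their main theoretical result [1, Props. 1–3] assumes that adjacent variables are stochastically increasing in each other. In a tree, the tail dependence coefficient of two nodes is then at least the product of the edge coefficients along the path between them. In the ensemble, it is at least a ratio of two Laplacian minors.

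Their proof starts from a three-variable bound, credited to Cooke, Kousky, and Joe [4], which rests on Chebyshev's covariance inequality. Longer paths are handled by splitting multiple integrals. This calls for a further covariance inequality, for functions of two different nodes of a conditioned chain.

The shortest argument that we can assemble from the literature iterates the three-variable bound instead. Each iteration, however, needs the first node of the path to be stochastically increasing in the current node. This is supplied by a second result, the closure of stochastic monotonicity under composition of Markov kernels (see Siburg and Strothmann [5, Cor. 4.1]). That route thus uses the covariance inequality, the closure property, and monotonicity in both directions.

A different approach is to compute the limiting joint tail. Joe, Li, and Nikoloulopoulos [6] do so for vines by means of tail dependence functions. Segers [7] proves a limit theorem for Markov trees, from which Hu, Peng, and Segers [8, Prop. 2.5 and Remark 2.6] deduce the product bound. These results assume convergence of the rescaled copulas or kernels, which is not among the hypotheses of [1].

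In this paper, we follow the *minimum* of the variables in a subtree while the subtree grows one leaf at a time. The minimum is never larger than the variable to which the new leaf is attached. This pointwise inequality removes the need for the covariance inequality, the closure property, and the reverse direction of monotonicity. What remains is the classical fact that an inequality between survival functions passes to expectations of nonnegative nondecreasing functions. In the form of Hardy's lemma, that fact is used in [5, Thm. 4.2] to bound a composition of copulas from above. Monotonicity directed away from a root also appears in the comparison theorems of Ansari and Ritter [9]. Our contribution is the application to the subtree minimum, which we have not seen elsewhere.

The only outside result in the proof is the matrix-tree theorem, which already enters the definition of the model. The proof also yields a stronger conclusion from a weaker hypothesis. It bounds the joint exceedance of all sites, and it covers the Student $t$ copula, which is not stochastically increasing.

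Section II fixes the definitions. Section III states the results, Section IV gives examples, and Section V concludes. Appendices A–C contain the whole proof of the theorem. Appendix D, which they do not use, shows why lower limits are needed.

## II. Ensemble-of-Trees of Pairwise Copulas

### A. Copulas and Tail Dependence

Let $(X_i)_{i\in\mathcal V}$ be a finite family of random variables with continuous distribution functions $F_i$. Each $U_i=F_i(X_i)$ is uniform on $(0,1)$. For a nonempty set $S\subseteq\mathcal V$, put

$$M_S=\min_{i\in S}U_i,\qquad \lambda_S=\liminf_{u\to1^-}\frac{\Pr(M_S>u)}{1-u}. \tag{1}$$

A single node has $\lambda_S=1$, and enlarging $S$ cannot increase $\lambda_S$. For a pair we write

$$\lambda_{jk}=\liminf_{u\to1^-}\Pr(U_k>u\mid U_j>u).$$

This is the usual upper tail dependence coefficient whenever the limit exists. The pair is *upper tail dependent* if $\lambda_{jk}>0$.

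The variable $X_k$ is *stochastically increasing* in $X_j$ if, for every $u$, the function

$$y\mapsto\Pr(U_k>u\mid U_j=y) \tag{2}$$

has a nondecreasing version on $(0,1)$. We need less. We write $j\to k$ if, for every $u$ sufficiently close to $1$, the function (2) has a version that is nondecreasing on $(u,1)$.

### B. Trees and Ensembles of Trees

Let $\mathcal T$ be a tree on $\mathcal V$. Deleting an edge $(j,k)$ splits it into the side of $j$ and the side of $k$. We call $(U_i)$ a *Markov tree* on $\mathcal T$ if, for all adjacent $j$ and $k$, the variable $U_k$ is conditionally independent, given $U_j$, of the vector of variables on the side of $j$.

The tree model of [1] has copula density

$$\prod_{(j,k)\in\mathcal T}c_{jk}(u_j,u_k), \tag{3}$$

where the $c_{jk}$ are pairwise copula densities. Integrating out a leaf simply deletes its factor, so $(U_j,U_k)$ has density $c_{jk}$. Integrating out only the nodes beyond $k$ leaves $c_{jk}(u_j,u_k)$ times a function of the variables on the side of $j$. Hence (3) defines a Markov tree. Our proof does not otherwise require densities.

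Now let $\mathcal G$ be a connected graph on $\mathcal V$. For edge weights $\boldsymbol w=(w_{jk})$, let $Q(\boldsymbol w)$ be the weighted Laplacian matrix with its last row and column removed. The matrix-tree theorem [10] states that

$$\det Q(\boldsymbol w)=\sum_{\mathcal T}\prod_{(j,k)\in\mathcal T}w_{jk}, \tag{4}$$

where $\mathcal T$ ranges over the spanning trees of $\mathcal G$.

Give each edge a copula $C_{jk}$ and a weight $\beta_{jk}\ge0$, with $\det Q(\boldsymbol\beta)>0$. The ETPC model first draws a spanning tree with probability

$$p(\mathcal T)=\frac{1}{\det Q(\boldsymbol\beta)}\prod_{(j,k)\in\mathcal T}\beta_{jk}. \tag{5}$$

It then draws $(U_i)$ from the Markov tree on $\mathcal T$ with edge copulas $C_{jk}$. We write $\lambda^{\mathrm{ET}}_S$ for the coefficient (1) under this mixture. In the ensemble, $\lambda_{jk}$ without a superscript denotes the coefficient of the edge copula $C_{jk}$.

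## III. Theoretical Results

We first attach one variable to an arbitrary set of variables. We then grow a tree, and finally average over trees.

**Proposition 1:** Let $j\in S$ and $k\notin S$. Suppose that $j\to k$, and that $U_k$ is conditionally independent of $(U_i)_{i\in S}$ given $U_j$. Then

$$\lambda_{S\cup\{k\}}\ge\lambda_S\,\lambda_{jk}. \tag{6}$$

*Proof:* See Appendix A. ∎

Taking $S=\{1,2\}$, $j=2$, and $k=3$ gives $\lambda_{13}\ge\lambda_{\{1,2,3\}}\ge\lambda_{12}\lambda_{23}$, which proves [1, Prop. 1]. Nothing is assumed about the dependence within $S$. The proposition can therefore be iterated with no auxiliary property to carry along.

**Proposition 2:** Let $(U_i)$ be a Markov tree on $\mathcal T$. Suppose that, for some choice of root, $j\to k$ holds whenever $j$ is the parent of $k$. Then every subtree, with node set $S$ and edge set $\mathcal E_S$, satisfies

$$\lambda_S\ge\prod_{(j,k)\in\mathcal E_S}\lambda_{jk}. \tag{7}$$

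In particular, if $\mathcal T[i,l]$ denotes the path between distinct nodes $i$ and $l$, then

$$\lambda_{il}\ge\prod_{(j,k)\in\mathcal T[i,l]}\lambda_{jk}. \tag{8}$$

*Proof:* See Appendix B. ∎

If adjacent variables are stochastically increasing in each other, any root will do, and (8) proves [1, Prop. 2].

**Proposition 3:** In the ETPC model, suppose that every edge copula $C_{jk}$ satisfies $j\to k$ and $k\to j$. Let $\boldsymbol\beta\odot\boldsymbol\lambda$ denote the edge weights $\beta_{jk}\lambda_{jk}$. Then, for all distinct nodes $i$ and $l$,

$$\lambda^{\mathrm{ET}}_{il}\ \ge\ \lambda^{\mathrm{ET}}_{\mathcal V}\ \ge\ \frac{\det Q(\boldsymbol\beta\odot\boldsymbol\lambda)}{\det Q(\boldsymbol\beta)}, \tag{9}$$

and

$$\lambda^{\mathrm{ET}}_{il}\ \ge\ \sum_{\mathcal T}p(\mathcal T)\prod_{(j,k)\in\mathcal T[i,l]}\lambda_{jk}. \tag{10}$$

If all edge copulas are also upper tail dependent, then so is every pair of nodes.

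*Proof:* See Appendix C. ∎

The inequality between the outer terms of (9) is [1, Prop. 3]. The middle term explains why that bound does not depend on the pair: it already holds for the event that every site is extreme.

The statements in [1] use ordinary limits, and their proofs take the existence of these limits for granted at nonadjacent nodes. Wherever the limits exist, the propositions above give the bounds exactly as stated there. Existence itself cannot be deduced from the hypotheses.

**Proposition 4:** There is a Markov chain $(U_1,U_2,U_3)$ with a density of the form (3) such that:

1) adjacent variables are stochastically increasing in each other;
2) both edge coefficients exist as ordinary limits and equal $1/2$;
3) $\Pr(U_1>u\mid U_3>u)$ has no limit as $u\to1^-$.

*Proof:* See Appendix D. ∎

Consequently, an argument that establishes the limiting joint tail cannot prove the theorem in its full generality.

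## IV. Examples

### A. Extreme-Value and Student $t$ Copulas

Extreme-value copulas are stochastically increasing in both directions [11]. Our monotonicity condition therefore holds for the Gumbel, Galambos, $t$-EV, and Hüsler–Reiss families used in [1].

The other upper tail dependent family in [1] is the $t$ copula [12]. Let $(Y,Z)$ be standard bivariate $t$ with $\nu$ degrees of freedom and correlation parameter $\rho\in(-1,1)$. With $T_{\nu+1}$ denoting the univariate $t$ distribution function,

$$\Pr(Z>z\mid Y=y)=T_{\nu+1}\!\left(\sqrt{\frac{\nu+1}{1-\rho^2}}\;\frac{\rho y-z}{\sqrt{\nu+y^2}}\right).$$

The derivative in $y$ has the sign of $\rho\nu+zy$. For $z>0$ this is negative when $y$ is sufficiently negative, so the copula is not stochastically increasing, contrary to a remark in [1, Appendix A]. The derivative is positive for $y>z>\sqrt\nu$, however, so $j\to k$ holds, and by symmetry so does $k\to j$. Proposition 3 thus applies to the rainfall model fitted in [1, Table IX], in which all 1312 edges carry $t$ copulas.

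### B. A Case of Equality

For $\theta_{jk}\in[0,1]$, take

$$C_{jk}(x,y)=\theta_{jk}\min(x,y)+(1-\theta_{jk})xy.$$

These copulas are stochastically increasing in both directions, and have a singular component when $\theta_{jk}>0$. In the Markov tree, each child copies its parent with probability $\theta_{jk}$ and is otherwise drawn afresh. For a subtree,

$$\frac{\Pr(M_S>u)}{1-u}=\prod_{(j,k)\in\mathcal E_S}\big[\theta_{jk}+(1-\theta_{jk})(1-u)\big].$$

Hence $\lambda_{jk}=\theta_{jk}$, and equality holds in (7). Averaging over trees gives equality in the second inequality of (9), for every graph and all admissible weights.

## V. Conclusion

The tail dependence bounds for trees and ensembles of trees follow from one comparison, between the minimum over a subtree and the variable at which the subtree grows. The comparison needs only conditional independence and upper-tail monotonicity across the new edge. When every edge has this monotonicity in both directions, the determinant ratio of [1] bounds the joint tail coefficient of all sites. Among such copulas, with singular components allowed, that joint bound is best possible.

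## Appendix A
## Proof of Proposition 1

Write $M=M_S$, so that $M\le U_j$. Fix $u$ close enough to $1$ that (2) is nondecreasing on $(u,1)$, and set

$$g(y)=\mathbf 1\{y>u\}\Pr(U_k>u\mid U_j=y),\qquad a(u)=\inf_{u\le v<1}\frac{\Pr(M>v)}{1-v}.$$

The function $g$ is nonnegative and nondecreasing on $(0,1)$, and it vanishes on $(0,u]$. We have

$$\begin{aligned}
\Pr(M>u,\ U_k>u)&=E\big[\mathbf 1\{M>u\}\,g(U_j)\big]\\
&\ge E[g(M)]\\
&\ge a(u)\,E[g(U_j)]\\
&=a(u)\Pr(U_j>u,\ U_k>u).
\end{aligned} \tag{11}$$

The first line is conditional independence, since $M>u$ forces $U_j>u$. The second holds pointwise, because $g(U_j)\ge g(M)$, and $g(M)=0$ when $M\le u$. For the third, let $s>0$. The set $\{g>s\}$, if nonempty, is an interval with endpoints $v\in[u,1)$ and $1$, so

$$\Pr(g(M)>s)\ge\Pr(M>v)\ge a(u)(1-v)=a(u)\Pr(g(U_j)>s).$$

Integrating over $s$ gives the third line. The fourth is the definition of $g$.

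Divide (11) by $1-u$ and take lower limits as $u\to1^-$. Since $a(u)\to\lambda_S$ by (1), we obtain (6). ∎

## Appendix B
## Proof of Proposition 2

We use induction on $|S|$. For a single node, both sides of (7) equal $1$. Otherwise, let $k$ be a node of $S$ farthest from the root. Its only neighbor in $S$ is its parent $j$, so $S\setminus\{k\}$ spans a subtree on the side of $j$. Proposition 1 gives $\lambda_S\ge\lambda_{S\setminus\{k\}}\lambda_{jk}$, and (7) follows.

For (8), let $S$ be the node set of the path and use $\lambda_{il}\ge\lambda_S$. ∎

## Appendix C
## Proof of Proposition 3

The lower limit of a finite sum is at least the sum of the lower limits. Applying (7) with $S=\mathcal V$ in each spanning tree, and then (5) and (4), we get

$$\begin{aligned}
\lambda^{\mathrm{ET}}_{il}\ge\lambda^{\mathrm{ET}}_{\mathcal V}
&=\liminf_{u\to1^-}\sum_{\mathcal T}p(\mathcal T)\frac{\Pr(M_{\mathcal V}>u\mid\mathcal T)}{1-u}\\
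&\ge\sum_{\mathcal T}p(\mathcal T)\prod_{(j,k)\in\mathcal T}\lambda_{jk}
=\frac{\det Q(\boldsymbol\beta\odot\boldsymbol\lambda)}{\det Q(\boldsymbol\beta)}.
\end{aligned}$$

The last sum is positive if every $\lambda_{jk}$ is positive. Averaging (8) in the same way gives (10). ∎

## Appendix D
## Proof of Proposition 4

We construct a chain $(V_1,V_2,V_3)$ with the corresponding properties in the lower tail. Setting $U_i=1-V_i$ then exchanges the tails and preserves stochastic monotonicity. In this appendix, the subscripts $x$ and $y$ denote partial derivatives.

Start from the Clayton copula $C(x,y)=xy/D$, where $D=x+y-xy$. It satisfies $C(t,t)/t\to1/2$ as $t\to0^+$, and

$$C_y=\frac{x^2}{D^2},\quad C_{xy}=\frac{2xy}{D^3},\quad -C_{xx}=\frac{2y^2(1-y)}{D^3},\quad -C_{yy}=\frac{2x^2(1-x)}{D^3}.$$

For $m\ge1$, let $t_m=10^{-m}$ and $R_m=(t_m,2t_m)\times(3t_m,4t_m)$. These rectangles are disjoint, and they avoid both the diagonal and the boundary of the unit square. On $R_m$ we have $t_m\le x,y\le1/2$ and $D\le6t_m$. Hence $C_{xy}$, $-C_{xx}$, and $-C_{yy}$ are all at least $1/(216\,t_m)$ there.

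Choose a smooth function $\varphi\ge0$ with compact support in $(1,2)\times(3,4)$ and with $I=\int\varphi(3/2,s)\,ds>0$. Multiplying by a small constant, we may assume that its second partial derivatives are less than $1/216$ in absolute value. Define

$$H(x,y)=\sum_{m\ge1}t_m\,\varphi(x/t_m,\,y/t_m),\qquad A=C+H.$$

On $R_m$, the second partial derivatives of $H$ are less than $1/(216\,t_m)$ in absolute value. So $A_{xy}>0$, $A_{xx}<0$, and $A_{yy}<0$ throughout the open square. Moreover, $A$ is continuous on the closed square and agrees with $C$ on the boundary and the diagonal. Therefore $A$ is a copula with density $A_{xy}$ and lower tail coefficient $1/2$. Both $A$ and $C$ are concave in each argument, which means that they are stochastically increasing in both directions.

Let $(V_1,V_2,V_3)$ be the Markov chain in which $(V_1,V_2)$ has copula $A$ and $(V_2,V_3)$ has copula $C$. Conditioning on $V_2$, using the symmetry of $C$, and integrating the $H$ term by parts, we find

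$$\begin{aligned}
\frac{\Pr(V_1\le t,\ V_3\le t)}{t}&=\frac1t\int_0^1A_y(t,y)\,C_y(t,y)\,dy\\
&=\frac{1+t+t^2}{3}+\frac1t\int_0^1H(t,y)\,\big[-C_{yy}(t,y)\big]\,dy.
\end{aligned}$$

The first term tends to $1/3$. The second vanishes at $t=t_m$ and is at least $I/324$ at $t=3t_m/2$, for every $m$. Hence the ratio has no limit as $t\to0^+$. ∎
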